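# Variable selection for partially linear models with an arbitrary design and a randomly located active set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial correlation learning rests on the idea that generic regression coefficients can replace conditions on the design. We prove a finite-sample, polynomial-time form of this idea, with genericity placed on the positions of the nonzero coefficients. Suppose that at most $s$ of the $p$ coefficients are nonzero, that they are located at random independently of the design, and that they are bounded by $B$ in noise units. The design is arbitrary. For normal errors of known variance $\sigma^2$, a well approximated baseline and any fixed confidence level, a randomized forward procedure selects at most $s^2\,\mathrm{polylog}(p,B)$ variables such that every active variable is either selected or redundant. Exact selection follows under a condition on signal strength, with no faithfulness assumption. For sub-Gaussian errors and a Hölder baseline of order $\alpha$, the regression function is estimated at the design points with mean squared error $\mathcal O\{n^{-2\alpha/(2\alpha+1)}+\sigma^2s^2\,\mathrm{polylog}(p,B)/n\}$. The second term exceeds the minimax rate by a factor $s$ and logarithms.

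*Keywords:* Forward regression; Partial faithfulness; Random support; Semiparametric regression

## 1. Introduction

Consider $n$ observations of a response $y$, a scalar covariate $u$ and predictors $\mathbf x\in\mathbb R^p$ from the partially linear model (PLM)

$$y=g(u)+\mathbf x^\top\boldsymbol\beta+\epsilon, \tag{1}$$

with unknown baseline $g$ and sparse $\boldsymbol\beta$. We wish to recover $\mathcal A=\{j:\beta_j\ne0\}$ and to estimate the regression function when $p$ is much larger than $n$ and the predictors may be severely collinear.

The usual guarantees of order $1/n$ for feasible methods require eigenvalue or compatibility conditions on the design. This is so for penalized least squares [12] and for forward regression [9,10], although some special ill-conditioned families are tractable [8]. Under standard complexity assumptions, no polynomial-time method can handle every design together with every coefficient vector [6,19].

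Bühlmann et al. [1] proposed to exclude adversarial coefficients instead of difficult designs. If the nonzero coefficients have a joint density, then almost surely no partial correlation between the response and an active predictor vanishes. This property is called partial faithfulness. Liu, Lou and Li [11] extended the approach to the PLM. In both papers, however, the sample theory assumes a uniform lower bound on the nonzero partial correlations, which the genericity assumption does not supply. The search may also require about $p^{|\mathcal A|}$ tests.

We show that genericity does suffice if it concerns the *positions* of the nonzero coefficients. This setting includes independent spike-and-slab coefficients with an unknown slab, the Bayesian model used in [1] to motivate partial faithfulness. We construct a procedure, annealed partial covariance selection (APCS), whose running time is nearly linear in $p$. The absence of cancellation along its path is proved, for every design.

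Two earlier results on random supports are closest to ours. Candès and Plan [2] obtained near-minimax bounds for the Lasso with random support and signs, provided that all correlations between predictors are $\mathcal O(1/\ln p)$. Chandrasekaran et al. [3] treated essentially arbitrary designs. They obtained prediction error $\varepsilon$ from a number of observations polynomial in $s$, $\ln p$ and $1/\varepsilon$, for condition numbers up to $2^{\mathrm{poly}(p)}$. They allow the nonzero values to be chosen after the support is seen, which we do not. To our knowledge, the results below are the first polynomial-time guarantees for arbitrary designs that give the fast rate $\sigma^2\,\mathrm{poly}(s,\ln p,\ln B)/n$, and the first that control each active variable at the detection level $\sigma\sqrt{\ln p}$.

Several ingredients are borrowed. Adaptive reweighting of random subsets appears in [4,16], and decorrelation by random conditioning in [13]. Revealing a signal gradually through Gaussian noise is the idea of stochastic localization [5]. Successive decoding from accumulated inner products was analyzed for independent Gaussian designs in [7]. We also use mixture likelihood ratios [15] and Gaussian splitting of the response [14]. The new step is to make the sampling weight of a variable dominate the likelihood ratio for adding it to the model. Although the conditioning sets depend on the response, an active variable can then be compared with a random draw from the algorithm's own weights.

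Section 2 introduces the assumption on the coefficients. Section 3 gives the procedure and its properties. Conditions and proofs are in Section 4, and Section 5 concludes.

## 2. Partial residuals and diffuse coefficients for the PLM

Write the data as $\mathbf y=\mathbf g+\mathbf X\boldsymbol\beta+\boldsymbol\epsilon$, where $\mathbf g=(g(u_1),\ldots,g(u_n))^\top$ and $\mathbf X$ has columns $\mathbf X_1,\ldots,\mathbf X_p$, with $p\ge2$. We treat $\mathbf X$ and the $u_i$ as fixed. Random covariates that are independent of $(\boldsymbol\beta,\boldsymbol\epsilon)$ are covered by conditioning.

### 2.1. Cancellation and diffuse coefficients

Let $\Pi$ be a fixed orthogonal projection of rank at most $N$, chosen to approximate $\mathbf g$. For example, if $g$ is Hölder of order $\alpha$ on $[0,1]$, projection on piecewise polynomials in $u$ gives

$$\|(I-\Pi)\mathbf g\|^2=\mathcal O(nN^{-2\alpha}). \tag{2}$$

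The partial residuals of the predictors are $\mathbf X_j^*=(I-\Pi)\mathbf X_j$. We rescale the predictors so that every nonzero $\mathbf X_j^*$ has unit length, and $\boldsymbol\beta$ refers to this scale. No smoothness of $\mathrm E(\mathbf x|u)$ is needed.

Let $P_{\mathcal S}$ be the projection on the span of $\{\mathbf X_j^*:j\in\mathcal S\}$. Let $\mathbf q_{j|\mathcal S}$ be the unit vector in the direction of $(I-P_{\mathcal S})\mathbf X_j^*$, or $\mathbf 0$ if this residual vanishes. The sample partial correlation of the response with predictor $j$ given $\mathcal S$ is proportional to $\mathbf q_{j|\mathcal S}^\top\mathbf y$. The linear part of the model contributes

$$\mathbf q_{j|\mathcal S}^\top\mathbf X\boldsymbol\beta=\beta_j\|(I-P_{\mathcal S})\mathbf X_j^*\|+\mathbf q_{j|\mathcal S}^\top\mathbf X^*\boldsymbol\beta^{(j)}, \tag{3}$$

where $\boldsymbol\beta^{(j)}$ is $\boldsymbol\beta$ with its $j$th entry set to zero. Faithfulness asserts that the two terms in (3) do not cancel. We shall control the second term under the following assumption.

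**Definition 1.** A random vector $\boldsymbol\beta$ is *$s$-diffuse* if there is a probability measure $Q$ on $\mathbb R^p$ such that, for every $j$ and every Borel set $E$,

$$\Pr(\beta_j\ne0,\ \boldsymbol\beta^{(j)}\in E)\le (s/p)\,Q(E).$$

In words, once one nonzero coefficient is erased, the others say little about where it was.

**Lemma 1.** *Let $1\le k\le p/2$. The vector $\boldsymbol\beta$ is $2k$-diffuse in each of the following cases.*

*(i) Its entries are independent, with arbitrary laws satisfying $\Pr(\beta_j\ne0)\le k/p$.*

*(ii) It is a uniformly random permutation of a fixed vector with $k$ nonzero entries.*

The nonzero values need not have a density or random signs, and may all be equal. A density for the values would not by itself give uniform finite-sample guarantees beyond the worst case, since it can concentrate arbitrarily close to any given vector.

### 2.2. Independent copies of the response

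Fix a sparsity bound $s\in[1,p]$, a size bound $B\ge1$ and $\delta\in(0,1/2]$. Put

$$L=\ln(3sB),\qquad \Lambda=50\ln(pL/\delta),\qquad T=\lceil10^5s^2L^2\Lambda^{5/2}/\delta^2\rceil,\qquad h=4L/T. \tag{4}$$

The number $B$ bounds $|\beta_j|/\sigma$. If the predictors, coefficients and noise are of order one on the original scale, then $B=\mathcal O(\sqrt n)$.

For $t\in\{0,\ldots,T\}$ let $v_t=(1+h)^{t-T}$. Define the precisions $\lambda_0=v_0$ and $\lambda_t=v_t-v_{t-1}=hv_{t-1}$ for $t\ge1$. They sum to one.

**Lemma 2.** *Let $\mathbf y\sim\mathcal N(\mathbf m,\sigma^2I)$. Draw $\boldsymbol\zeta_t\sim\mathcal N(\mathbf 0,\sigma^2I/\lambda_t)$ for $0\le t\le T$, independently of each other and of $\mathbf y$, and set*

$$\mathbf y_t=\mathbf y+\boldsymbol\zeta_t-\sum_{r=0}^T\lambda_r\boldsymbol\zeta_r. \tag{5}$$

*Then $\mathbf y_1,\ldots,\mathbf y_T$ are independent and $\mathbf y_t\sim\mathcal N(\mathbf m,\sigma^2I/\lambda_t)$.*

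## 3. Variable selection via annealed partial covariances

The procedure examines the copies (5) in order of increasing precision. For each predictor it accumulates a partial covariance with the response and a partial variance. These determine a likelihood ratio, and the next conditioning variable is drawn with probability proportional to that ratio.

The ratio is averaged over a grid of coefficient values. Set $\gamma_0=0$ and $\gamma_{i+1}=\gamma_i+1+\gamma_i/\sqrt\Lambda$, stopping at the first $\gamma_i\ge B$. Let $\mathcal G$ consist of these numbers and their negatives.

---

**Algorithm 1. APCS with response $\mathbf y$ and noise level $\sigma$**

1. Generate $\mathbf y_1,\ldots,\mathbf y_T$ by (5). Set $\mathcal S_0=\emptyset$, and $U_{j0}=V_{j0}=0$ and $w_{j0}=1$ for all $j$.
2. For $t=1,\ldots,T$:

   (a) Draw $J_t\in\{1,\ldots,p\}$ with probabilities $\pi_{jt}=w_{j,t-1}/\sum_lw_{l,t-1}$.

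   (b) With $R_t=I-P_{\mathcal S_{t-1}}$, compute for every $j$
   $$U_{jt}=U_{j,t-1}+\lambda_t\mathbf X_j^{*\top}R_t\mathbf y_t/\sigma,\qquad V_{jt}=V_{j,t-1}+\lambda_t\|R_t\mathbf X_j^*\|^2,$$
   $$w_{jt}=\frac1{|\mathcal G|}\sum_{\gamma\in\mathcal G}\exp(\gamma U_{jt}-\gamma^2V_{jt}/2)\,\mathbf 1(\gamma^2V_{jt}\le4\Lambda).$$

   (c) Set $\mathcal S_t=\mathcal S_{t-1}\cup\{J_t\}$.
3. Return $\hat{\mathcal S}=\mathcal S_T$.

---

The weights are positive because $0\in\mathcal G$. An index may be drawn more than once. With rank-one updates of the residual columns, the algorithm takes $\mathcal O\{pT(n+L\sqrt\Lambda)\}$ real arithmetic operations and random draws once the partial residuals are available.

Throughout, $\boldsymbol\beta$ is independent of the errors, and

$$\delta_0=\Pr\big(|\mathcal A|>s\ \text{ or }\ \max_j|\beta_j|>B\sigma\big).$$

Probabilities refer to $\boldsymbol\beta$, the errors and the algorithm.

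**Theorem 1.** *Let $\mathbf X$ be arbitrary, let $\boldsymbol\beta$ be $s$-diffuse, and let $\boldsymbol\epsilon\sim\mathcal N(\mathbf 0,\sigma^2I)$ with $\sigma$ known. Let $\mathbf g$ be any fixed vector with $\|P_{\mathcal S}\mathbf g\|^2\le s\Lambda\sigma^2$ whenever $|\mathcal S|\le T$. Then $|\hat{\mathcal S}|\le T$, and with probability at least $1-\delta-\delta_0$:*

*(a) $\beta_j^2\|(I-P_{\hat{\mathcal S}})\mathbf X_j^*\|^2\le2\Lambda\sigma^2$ for every $j$;*

*(b) $\|(I-P_{\hat{\mathcal S}})\mathbf X^*\boldsymbol\beta\|^2\le3s\Lambda\sigma^2$;*

*(c) $\sum_{t=1}^T\lambda_t(\mathbf q_{j|\mathcal S_{t-1}}^\top\mathbf X^*\boldsymbol\beta^{(j)})^2\le\sigma^2/(2\Lambda)$ for every $j\in\mathcal A$.*

Part (a) says that an active variable is omitted only if the selected variables reproduce its contribution up to the detection level. This is the natural form of sure screening for designs that may contain duplicate columns. Part (c) takes the place of faithfulness: on average along the path, the second term of (3) is far below the noise. The theorem is informative when $T$ is small relative to $n$, which requires $s$ below $\sqrt n$.

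For exact selection, define

$$\omega_j=\min\{\|(I-P_{\mathcal S})\mathbf X_j^*\|:\ |\mathcal S|\le T,\ j\notin\mathcal S\}.$$

Draw an independent $\boldsymbol\zeta\sim\mathcal N(\mathbf 0,I)$. Run Algorithm 1 with response $\mathbf y+\sigma\boldsymbol\zeta$ and noise level $\sqrt2\sigma$, and then prune:

$$\hat{\mathcal A}=\{j\in\hat{\mathcal S}:\ |\mathbf q_{j|\hat{\mathcal S}\setminus\{j\}}^\top(\mathbf y-\sigma\boldsymbol\zeta)|>2\sigma\sqrt\Lambda\}.$$

**Theorem 2.** *Let $\mathbf X$ be arbitrary, let $\boldsymbol\beta$ be $s$-diffuse, and let $\boldsymbol\epsilon\sim\mathcal N(\mathbf 0,\sigma^2I)$ with $\sigma$ known. If $\|(I-\Pi)\mathbf g\|^2\le\Lambda\sigma^2$, then*

$$\Pr\Big(\min_{j\in\mathcal A}|\beta_j|\omega_j>4\sigma\sqrt\Lambda\ \text{ and }\ \hat{\mathcal A}\ne\mathcal A\Big)\le2\delta+\delta_0.$$

By (2), for fixed $\sigma$ the condition on $\mathbf g$ can be met with $N=o(n)$ when $\alpha>1/2$. The signal condition involves only the first term of (3), so it does not exclude cancellations. When $L$ and $1/\delta$ are at most polynomial in $p$, the threshold has order $\sigma\sqrt{\ln p}$. This order is necessary even for independent Gaussian predictors [17].

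If all Gram matrices of at most $T+1$ columns of $\mathbf X^*$ have smallest eigenvalue at least $\phi$, it suffices that $|\beta_j|>4\sigma\sqrt{\Lambda/\phi}$ on $\mathcal A$. Here $\phi$ may be any negative power of $n$, and it affects $T$ only through $\ln B$. By contrast, known bounds on the number of steps of forward regression grow as a power of $1/\phi$ [9].

To compare with [11], let $\ln p=\mathcal O(n^a)$ and $s=\mathcal O(n^b)$, let $B$ be polynomial in $n$, and take $\delta=1/\ln n$ with $\delta_0\to0$. Then $T=o(n)$ if $2b+5a/2<1$. If $|\beta_j|\omega_j\ge\sigma n^{1/2-d}$ on $\mathcal A$, selection is consistent when $a+2d<1$. The range in [11] is $5(a+b)+2d<1$. The assumptions are not nested: [11] allows a fixed active set and elliptical data, and conditions on at most $|\mathcal A|$ variables.

Estimation requires neither a signal condition nor normality. Suppose that $\|(I-\Pi)\mathbf g\|\le\Delta$ for a known $\Delta$, and put

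$$\tau^2=2(\Delta^2+T\Lambda\sigma^2)/(s\Lambda).$$

Run Algorithm 1 with response $\mathbf y+\tau\boldsymbol\zeta$ and noise level $\tau$. Estimate $\mathbf f=\mathbf g+\mathbf X\boldsymbol\beta$ by the least squares fit $\hat{\mathbf f}=(\Pi+P_{\hat{\mathcal S}})\mathbf y$.

**Theorem 3.** *Let $\mathbf X$ be arbitrary, let $\boldsymbol\beta$ be $s$-diffuse, and let $\boldsymbol\epsilon$ be sub-Gaussian with known parameter $\sigma$. If $\|(I-\Pi)\mathbf g\|\le\Delta$, then with probability at least $1-2\delta-\delta_0$,*

$$\|\hat{\mathbf f}-\mathbf f\|^2\le2N\sigma^2+14(\Delta^2+T\Lambda\sigma^2).$$

*In particular, if $g$ lies in a known Hölder ball of order $\alpha$, $\sigma$ is bounded and $N\asymp n^{1/(2\alpha+1)}$, then on this event*

$$\frac1n\|\hat{\mathbf f}-\mathbf f\|^2=\mathcal O\Big\{n^{-2\alpha/(2\alpha+1)}+\frac{\sigma^2s^2L^2\Lambda^{7/2}}{\delta^2n}\Big\}.$$

No eigenvalue, coherence or condition number appears in the bound. The first term is the optimal nonparametric rate. The second should be compared with the minimax rate $\sigma^2s\ln(p/s)/n$ [18]. Taking $g=0$ and $\Pi=0$ gives the corresponding results for the linear model.

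## 4. Conditions and proofs

### 4.1. Regularity conditions and lemmas

The probabilistic assumptions in the theorems have the following precise meaning.

(C1) $\mathbf X$, $\mathbf g$ and $\Pi$ are nonrandom, and $\boldsymbol\beta$ is $s$-diffuse. The coefficients, the errors and the random draws of the procedure are mutually independent.

(C2) For Theorems 1 and 2, $\boldsymbol\epsilon\sim\mathcal N(\mathbf 0,\sigma^2I)$.

(C3) For Theorem 3, $\mathrm E\exp(\mathbf a^\top\boldsymbol\epsilon)\le\exp(\sigma^2\|\mathbf a\|^2/2)$ for all $\mathbf a\in\mathbb R^n$.

*Proof of Lemma 1.* In case (i), let $Q$ be the law of $\boldsymbol\beta$. By independence,

$$Q(E)\ge\Pr(\beta_j=0,\ \boldsymbol\beta^{(j)}\in E)\ge\tfrac12\Pr(\boldsymbol\beta^{(j)}\in E).$$

Hence $\Pr(\beta_j\ne0,\boldsymbol\beta^{(j)}\in E)\le(k/p)\Pr(\boldsymbol\beta^{(j)}\in E)\le(2k/p)Q(E)$.

In case (ii), let $J$ be uniform on $\mathcal A$ and let $Q$ be the law of $\boldsymbol\beta^{(J)}$. Given $\boldsymbol\beta^{(J)}$, the index $J$ is uniform on the $p-k+1$ zero positions of that vector. Thus

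$$\Pr(\beta_j\ne0,\boldsymbol\beta^{(j)}\in E)=k\Pr(J=j,\boldsymbol\beta^{(J)}\in E)\le\frac{k\,Q(E)}{p-k+1}\le\frac{2k}pQ(E).\qquad\square$$

*Proof of Lemma 2.* The vectors are jointly normal with mean $\mathbf m$. Since $\sum_r\lambda_r=1$, the covariance of $\mathbf y_t-\mathbf y$ and $\mathbf y_{t'}-\mathbf y$ is $\sigma^2\{\mathbf 1(t=t')/\lambda_t-1\}I$. Adding the covariance $\sigma^2I$ of $\mathbf y$ gives the result. $\square$

From here through Section 4.2 we work under the hypotheses of Theorem 1, and take $\sigma=1$ by scaling. The algorithm uses the response only through inner products with vectors in the range of $I-\Pi$. We may therefore take the mean of $\mathbf y$ to be $\mathbf X^*\boldsymbol\beta+\mathbf g$.

Let $\mathcal F_t$ be generated by the history $(J_r,R_r\mathbf y_r)_{r\le t}$. Write $\Pr_{\boldsymbol\beta}$ and $\mathrm E_{\boldsymbol\beta}$ for probability and expectation at a fixed coefficient vector. Put $\mathbf q_{jt}=\mathbf q_{j|\mathcal S_{t-1}}$ and

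$$\langle\mathbf a,\mathbf b\rangle_t=\sum_{r=1}^t\lambda_r\mathbf a^\top R_r\mathbf b,\qquad\|\mathbf a\|_t^2=\langle\mathbf a,\mathbf a\rangle_t,$$

$$\eta_{jt}(\mathbf a)=\lambda_t\{(\mathbf q_{jt}^\top\mathbf a)^2+(\mathbf q_{jt}^\top\mathbf g)^2\},\qquad\ell_{jt}(\gamma)=\gamma U_{jt}-\gamma^2V_{jt}/2.$$

The quantities $R_t$, $\pi_{jt}$, $\langle\mathbf a,\mathbf b\rangle_t$ and $\eta_{jt}(\mathbf a)$ are $\mathcal F_{t-1}$-measurable, and $V_{jt}=\|\mathbf X_j^*\|_t^2\le1$. From (4),

$$L\ge1,\quad\Lambda\ge69,\quad h\le\frac{4\cdot10^{-5}\,\delta^2}{s^2L\Lambda^{5/2}},\quad v_0\le e^{-hT/2}=(3sB)^{-2}. \tag{6}$$

We shall use Ville's inequality: a nonnegative supermartingale starting at one ever exceeds $x$ with probability at most $1/x$.

**Lemma 3.** *Let $\|\mathbf a\|\le3sB$. For every history and every $t\in\{1,\ldots,T\}$,*

$$\lambda_t\|R_t\mathbf a\|^2\le h(\|\mathbf a\|_{t-1}^2+1),\qquad\|(I-P_{\hat{\mathcal S}})\mathbf a\|^2\le\|\mathbf a\|_T^2+1, \tag{7}$$

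$$\sum_{r=1}^t\lambda_r(\mathbf q_{J_r,r}^\top\mathbf a)^2\le h(\|\mathbf a\|_t^2+1). \tag{8}$$

*Proof.* Put $R_{T+1}=I-P_{\hat{\mathcal S}}$. The norms $\|R_r\mathbf a\|$ are nonincreasing in $r$, and $v_0\|\mathbf a\|^2\le1$ by (6). Since $v_t=v_0+\lambda_1+\cdots+\lambda_t$, it follows that $v_t\|R_{t+1}\mathbf a\|^2\le1+\|\mathbf a\|_t^2$ for $0\le t\le T$. This gives (7), because $\lambda_t=hv_{t-1}$ and $v_T=1$.

Next, $(\mathbf q_{J_r,r}^\top\mathbf a)^2=\|R_r\mathbf a\|^2-\|R_{r+1}\mathbf a\|^2$. Summation by parts bounds the left side of (8) by

$$\lambda_1\|\mathbf a\|^2+\sum_{r=2}^t(\lambda_r-\lambda_{r-1})\|R_r\mathbf a\|^2.$$

Now use $\lambda_1=hv_0$ and $\lambda_r-\lambda_{r-1}\le h\lambda_r$ for $r\ge2$. $\square$

**Lemma 4.** *For every fixed $\mathbf a$ with $\|\mathbf a\|\le sB$ and every fixed coefficient vector $\mathbf b$,*

$$\mathrm E_{\mathbf b}\sum_{t=1}^T\mathbf 1(\|\mathbf a\|_t^2\le3s\Lambda)\sum_{j=1}^p\pi_{jt}\eta_{jt}(\mathbf a)\le5hs\Lambda.$$

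*Proof.* Given $\mathcal F_{t-1}$, the index $J_t$ has probabilities $\pi_{jt}$. So the inner sum may be replaced by $\eta_{J_t,t}(\mathbf a)$. The indicators equal one on an initial segment of times, and by (8) the terms involving $\mathbf a$ sum to at most $h(3s\Lambda+1)$. The nonzero vectors $\mathbf q_{J_t,t}$ are orthonormal and $\lambda_t\le h$ for $t\ge1$. Hence the terms involving $\mathbf g$ sum to at most $h\|P_{\hat{\mathcal S}}\mathbf g\|^2\le hs\Lambda$. $\square$

**Lemma 5.** *We have $|\mathcal G|\le7L\sqrt\Lambda$ and $\mathcal G\subset[-3B,3B]$. If $|\gamma|\le B$ and $\gamma^2V_{jt}\le\Lambda$, then*

$$\exp\{\ell_{jt}(\gamma)\}\le e^{1/2}|\mathcal G|\,w_{jt}.$$

*Proof.* Since $\gamma_i=\sqrt\Lambda\{(1+\Lambda^{-1/2})^i-1\}$, the last index is at most $2L\sqrt\Lambda+1$. The last value is at most $B+1+B/\sqrt\Lambda$. This proves the first two claims.

For the third, we may assume by symmetry that $\gamma\in[\gamma_i,\gamma_{i+1}]$. Then

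$$(\gamma_{i+1}-\gamma_i)\sqrt{V_{jt}}\le\sqrt{V_{jt}}+\gamma\sqrt{V_{jt}/\Lambda}\le2.$$

So $\gamma_{i+1}^2V_{jt}\le(\sqrt\Lambda+2)^2\le4\Lambda$, and both endpoints contribute to $w_{jt}$. On this interval the quadratic $\ell_{jt}$ exceeds its chord by at most $V_{jt}(\gamma_{i+1}-\gamma_i)^2/8\le1/2$. $\square$

### 4.2. Proof of Theorem 1

The proof has five steps. Let $\mathcal B$ be the set of coefficient vectors with $|\mathcal A|\le s$ and $\max_j|\beta_j|\le B$. For $\boldsymbol\beta\in\mathcal B$ write

$$\boldsymbol\theta_j=\beta_j\mathbf X_j^*,\qquad\mathbf z=\mathbf X^*\boldsymbol\beta,\qquad\mathbf z_j=\mathbf X^*\boldsymbol\beta^{(j)}=\mathbf z-\boldsymbol\theta_j.$$

All these vectors have norm at most $sB$. Put $W_t=p^{-1}\sum_jw_{jt}$ and $K=10/\delta$.

**Step 1: Three inequalities and their consequences.** Let $\mathcal E_t$ be the event that, for all $r\le t$,

(I) $W_r\le K$;

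(II) $\sum_{i=1}^r\eta_{ji}(\mathbf z_j)\le1/(2\Lambda)$ for every $j\in\mathcal A$;

(III) $\|\boldsymbol\theta_j\|_r^2\le\Lambda$ for every $j\in\mathcal A$.

For fixed $\boldsymbol\beta$ we have $\mathcal E_t\in\mathcal F_t$, and $\mathcal E_0$ always holds. Let $\nu$ be the first $t\le T$ at which $\mathcal E_t$ fails, with $\nu=\infty$ if there is none.

For any $\mathbf a$ we have $\boldsymbol\theta_j^\top R_r\mathbf a=\beta_j\|R_r\mathbf X_j^*\|\,\mathbf q_{jr}^\top\mathbf a$. On $\mathcal E_t$, the Cauchy–Schwarz inequality with (II) and (III) therefore gives

$$|\langle\boldsymbol\theta_j,\mathbf z_j\rangle_t|\le1,\qquad|\langle\boldsymbol\theta_j,\mathbf z_j+\mathbf g\rangle_t|\le1\qquad(j\in\mathcal A). \tag{9}$$

Consequently, on $\mathcal E_t$,

$$\|\mathbf z\|_t^2=\sum_{j\in\mathcal A}\{\|\boldsymbol\theta_j\|_t^2+\langle\boldsymbol\theta_j,\mathbf z_j\rangle_t\}\le s(\Lambda+1),\qquad\|\mathbf z_j\|_t^2\le\|\mathbf z\|_t^2+2\le2s\Lambda. \tag{10}$$

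By (6) and (7), these bounds nearly persist for one more step:

$$\|\mathbf z\|_t^2\le3s\Lambda\quad\text{and}\quad\|\mathbf z_j\|_t^2\le3s\Lambda\qquad\text{on }\mathcal E_{t-1}. \tag{11}$$

**Step 2: Failure of (I).** Fix $\boldsymbol\beta\in\mathcal B$. By Lemma 2,

$$\mathrm E_{\boldsymbol\beta}[\exp\{\ell_{jt}(\gamma)-\ell_{j,t-1}(\gamma)\}\mid\mathcal F_{t-1}]=e^x,\qquad x=\gamma\lambda_t\mathbf X_j^{*\top}R_t(\mathbf z+\mathbf g).$$

Suppose that $\gamma\in\mathcal G$ and $\gamma^2V_{jt}\le4\Lambda$. Applying (7) to $\gamma\mathbf X_j^*$ gives $\lambda_t\gamma^2\|R_t\mathbf X_j^*\|^2\le5h\Lambda$, and so

$$x^2\le10h\Lambda\,\eta_{jt}(\mathbf z).$$

On $\mathcal E_{t-1}$, (7), (10) and the assumption on $\mathbf g$ give

$$\eta_{jt}(\mathbf z)\le\lambda_t\|R_t\mathbf z\|^2+h\|P_{\mathcal S_{t-1}\cup\{j\}}\mathbf g\|^2\le4hs\Lambda.$$

Thus $|x|\le1$ by (6), and $e^x\le1+2|x|$. The indicators in $w_{jt}$ are $\mathcal F_{t-1}$-measurable and nonincreasing in $t$. Summing over $j$ and $\gamma$ shows that, on $\mathcal E_{t-1}$,

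$$\mathrm E_{\boldsymbol\beta}(W_t\mid\mathcal F_{t-1})\le W_{t-1}(1+\chi_t),\qquad\chi_t=2\sqrt{10h\Lambda}\sum_j\pi_{jt}\sqrt{\eta_{jt}(\mathbf z)}.$$

Hence $W_{t\wedge\nu}\exp(-\sum_{r\le t\wedge\nu}\chi_r)$ is a nonnegative supermartingale starting at one. By Cauchy–Schwarz, (11), Lemma 4 and (6),

$$\mathrm E_{\boldsymbol\beta}\sum_{t\le T\wedge\nu}\chi_t\le2\sqrt{10h\Lambda}\,\sqrt{5Ths\Lambda}=\sqrt{800hLs\Lambda^2}\le0.18\,\delta.$$

If (I) fails at time $\nu$, then either this sum exceeds one or the supermartingale exceeds $K/e$. The inequalities of Markov and Ville give

$$\Pr\nolimits_{\boldsymbol\beta}\{\text{(I) fails at }\nu\}\le0.18\,\delta+e/K\le0.46\,\delta. \tag{12}$$

**Step 3: Failure of (II).** This is the only step that uses the randomness of $\boldsymbol\beta$. For $\boldsymbol\beta\in\mathcal B$, Markov's inequality gives

$$\Pr\nolimits_{\boldsymbol\beta}\{\text{(II) fails at }\nu\}\le2\Lambda\sum_{j\in\mathcal A}\sum_{t=1}^T\mathrm E_{\boldsymbol\beta}\{\mathbf 1(\mathcal E_{t-1})\,\eta_{jt}(\mathbf z_j)\}. \tag{13}$$

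We compare $\Pr_{\boldsymbol\beta}$ with $\Pr_{\boldsymbol\beta^{(j)}}$. Under both laws, $J_r$ and $R_r\mathbf y_r$ are independent given $\mathcal F_{r-1}$, and the law of $J_r$ is the same function of the history. The vector $R_r\mathbf y_r$ is conditionally normal with covariance $R_r/\lambda_r$. Its mean is $R_r(\mathbf z_j+\mathbf g+\boldsymbol\theta_j)$ under the first law and $R_r(\mathbf z_j+\mathbf g)$ under the second. The likelihood ratio on $\mathcal F_{t-1}$ is therefore

$$\exp\{\ell_{j,t-1}(\beta_j)-\langle\boldsymbol\theta_j,\mathbf z_j+\mathbf g\rangle_{t-1}\}.$$

On $\mathcal E_{t-1}$, by (9), Lemma 5 and (I), this ratio is at most

$$e^{3/2}|\mathcal G|\,w_{j,t-1}=e^{3/2}|\mathcal G|\,pW_{t-1}\pi_{jt}\le5|\mathcal G|\,pK\pi_{jt}. \tag{14}$$

For $\mathbf b\in\mathbb R^p$ define

$$F_j(\mathbf b)=\mathbf 1(\|\mathbf X^*\mathbf b\|\le sB)\;\mathrm E_{\mathbf b}\sum_{t=1}^T\mathbf 1(\|\mathbf X^*\mathbf b\|_t^2\le3s\Lambda)\,\pi_{jt}\,\eta_{jt}(\mathbf X^*\mathbf b).$$

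Lemma 4 shows that $\sum_jF_j(\mathbf b)\le5hs\Lambda$ for every $\mathbf b$. The integrand in (13) is $\mathcal F_{t-1}$-measurable. Changing measure and using (11) and (14), we bound (13) by

$$10\Lambda|\mathcal G|\,pK\sum_{j=1}^p\mathbf 1(\beta_j\ne0)F_j(\boldsymbol\beta^{(j)}).$$

Now average over $\boldsymbol\beta$. By Definition 1,

$$\sum_j\mathrm E\{\mathbf 1(\beta_j\ne0)F_j(\boldsymbol\beta^{(j)})\}\le\frac sp\int\sum_jF_j\,dQ\le\frac{5hs^2\Lambda}p.$$

The factor $p$ cancels. With Lemma 5 and (6), we obtain

$$\Pr\{\boldsymbol\beta\in\mathcal B,\ \text{(II) fails at }\nu\}\le50hs^2\Lambda^2|\mathcal G|K\le0.14\,\delta. \tag{15}$$

**Step 4: Failure of (III).** Fix $\boldsymbol\beta\in\mathcal B$. For $j\in\mathcal A$,

$$\ell_{jt}(\beta_j)=\tfrac12\|\boldsymbol\theta_j\|_t^2+\langle\boldsymbol\theta_j,\mathbf z_j+\mathbf g\rangle_t+M_{jt},\qquad M_{jt}=\sum_{r=1}^t\lambda_r\boldsymbol\theta_j^\top R_r(\mathbf y_r-\mathbf z-\mathbf g).$$

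The increments of $M_{jt}$ are conditionally centered normal with variances $\lambda_r\|R_r\boldsymbol\theta_j\|^2$. So $\exp(-M_{jt}/4-\|\boldsymbol\theta_j\|_t^2/32)$ is a martingale. By Ville's inequality and a union bound, with probability at least $1-\delta/4$,

$$M_{jt}\ge-\|\boldsymbol\theta_j\|_t^2/8-4\ln(4s/\delta)\qquad\text{for all }j\in\mathcal A\text{ and all }t. \tag{16}$$

Suppose that (16) holds and that (III) fails for $j$ at $t=\nu$. By (6) and (7),

$$\|\boldsymbol\theta_j\|_{t-1}^2\ge\Lambda-h(\Lambda+1)\ge\Lambda-1.$$

Write $\kappa=\ln(pL/\delta)$, so that $\Lambda=50\kappa$. Since $\mathcal E_{t-1}$ holds, (9) and (16) give

$$\ell_{j,t-1}(\beta_j)\ge\tfrac38(\Lambda-1)-1-4\ln(4s/\delta)\ge14\kappa-7.$$

On the other hand, $w_{j,t-1}\le pK$ by (I), so Lemma 5 gives

$$\ell_{j,t-1}(\beta_j)\le\tfrac12+\ln(70pL\sqrt\Lambda/\delta)\le2\kappa+7.$$

These bounds are incompatible because $\kappa\ge\ln4$. Therefore

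$$\Pr\nolimits_{\boldsymbol\beta}\{\text{(III) fails at }\nu\}\le\delta/4. \tag{17}$$

**Step 5: Conclusion.** By (12), (15) and (17), the probability that $\boldsymbol\beta\in\mathcal B$ and $\mathcal E_T$ holds is at least $1-\delta-\delta_0$. On this event, (a) follows from (III) and (7), (b) follows from (10) and (7), and (c) follows from (II). $\square$

### 4.3. Proof of Theorem 2

The vectors $\boldsymbol\epsilon+\sigma\boldsymbol\zeta$ and $\boldsymbol\epsilon-\sigma\boldsymbol\zeta$ are independent, each with law $\mathcal N(\mathbf 0,2\sigma^2I)$. Also $\|P_{\mathcal S}\mathbf g\|\le\|(I-\Pi)\mathbf g\|$ for every $\mathcal S$. So Theorem 1 applies with noise level $\sqrt2\sigma$. With probability at least $1-\delta-\delta_0$,

$$|\beta_j|\,\|(I-P_{\hat{\mathcal S}})\mathbf X_j^*\|\le2\sigma\sqrt\Lambda\qquad\text{for all }j.$$

If the signal condition holds, this forces $\mathcal A\subseteq\hat{\mathcal S}$.

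For $j\in\hat{\mathcal S}$ put $\mathbf q_j=\mathbf q_{j|\hat{\mathcal S}\setminus\{j\}}$. When $\mathcal A\subseteq\hat{\mathcal S}$, the second term of (3) vanishes, and

$$\mathbf q_j^\top(\mathbf y-\sigma\boldsymbol\zeta)=\beta_j\|(I-P_{\hat{\mathcal S}\setminus\{j\}})\mathbf X_j^*\|+\mathbf q_j^\top\mathbf g+\mathbf q_j^\top(\boldsymbol\epsilon-\sigma\boldsymbol\zeta).$$

We have $|\mathbf q_j^\top\mathbf g|\le\sigma\sqrt\Lambda$. The set $\hat{\mathcal S}$ is independent of $\boldsymbol\epsilon-\sigma\boldsymbol\zeta$. Hence the last term is at most $\sigma\sqrt\Lambda$ in absolute value for all $j\in\hat{\mathcal S}$, except with probability at most $2pe^{-\Lambda/4}\le\delta$. The first term is zero for inactive $j$, and exceeds $4\sigma\sqrt\Lambda$ in absolute value for active $j$. Thresholding at $2\sigma\sqrt\Lambda$ therefore returns $\mathcal A$. $\square$

### 4.4. Proof of Theorem 3

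Let $P$ be a fixed orthogonal projection of rank $r$, and let $\boldsymbol\xi\sim\mathcal N(\mathbf 0,I)$ be independent of $\boldsymbol\epsilon$. By (C3),

$$\mathrm E\exp\{\|P\boldsymbol\epsilon\|^2/(4\sigma^2)\}=\mathrm E\exp\{\boldsymbol\xi^\top P\boldsymbol\epsilon/(\sqrt2\sigma)\}\le\mathrm E\exp(\|P\boldsymbol\xi\|^2/4)=2^{r/2}.$$

There are at most $p^T$ nonempty sets of size at most $T$. Markov's inequality and a union bound show that, with probability at least $1-\delta$,

$$\max_{|\mathcal S|\le T}\|P_{\mathcal S}\boldsymbol\epsilon\|^2\le4\sigma^2\{T\ln(2p)+\ln(2/\delta)\}\le T\Lambda\sigma^2,\qquad\|\Pi\boldsymbol\epsilon\|^2\le(2N+\Lambda)\sigma^2. \tag{18}$$

Condition on an $\boldsymbol\epsilon$ satisfying (18). The law of $\boldsymbol\beta$ is unchanged, and

$$\max_{|\mathcal S|\le T}\|P_{\mathcal S}(\mathbf g+\boldsymbol\epsilon)\|^2\le2\Delta^2+2T\Lambda\sigma^2=s\Lambda\tau^2.$$

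Apply Theorem 1 with baseline vector $\mathbf g+\boldsymbol\epsilon$ and error $\tau\boldsymbol\zeta$. Since $\tau\ge\sigma$, the exceptional probability $\delta_0$ does not increase. With conditional probability at least $1-\delta-\delta_0$,

$$\|(I-P_{\hat{\mathcal S}})\mathbf X^*\boldsymbol\beta\|^2\le3s\Lambda\tau^2=6(\Delta^2+T\Lambda\sigma^2).$$

The projections $\Pi$ and $P_{\hat{\mathcal S}}$ have orthogonal ranges. Hence

$$\begin{aligned}\|\hat{\mathbf f}-\mathbf f\|^2&=\|\Pi\boldsymbol\epsilon\|^2+\|P_{\hat{\mathcal S}}\boldsymbol\epsilon\|^2+\|(I-P_{\hat{\mathcal S}})\{\mathbf X^*\boldsymbol\beta+(I-\Pi)\mathbf g\}\|^2\\&\le(2N+\Lambda)\sigma^2+T\Lambda\sigma^2+12(\Delta^2+T\Lambda\sigma^2)+2\Delta^2.\end{aligned}$$

This proves the first assertion. The second follows from (2) and (4). $\square$

## 5. Conclusion

When the active set is located at random and the coefficients are polynomially bounded in noise units, collinearity does not prevent fast-rate estimation of the regression function in polynomial time. With normal errors of known variance and a well approximated baseline, active variables can be screened at the detection level, and recovered exactly when each is detectable given any $T$ other predictors. No faithfulness assumption is required.

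The minimax estimation rate is not attained. The extra factor $s$ comes from controlling all active variables simultaneously in Step 3, and we do not know whether a polynomial-time method can avoid it for every design. The bounds also depend polynomially on $1/\delta$, and the procedure uses known bounds $s$ and $B$. The constants in (4) were chosen to make the proof easy to check and are too large to guide practice. We report no numerical study.
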